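\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{epigraph}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Calibrating the Subjective, Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{w24} determines which two-state bets a risk-averse subjective expected utility maximizer, of unknown belief and utility, must reject on a set of wealths if she rejects a given bet there. I give a short proof of the full theorem. One identity, satisfied by a piecewise linear utility, replaces the original analysis of eight wealth regions.
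\end{abstract}

\setlength{\epigraphwidth}{3in}
\begin{epigraphs}
\qitem{Eadem mutata resurgo.}{Jacob Bernoulli}
\qitem{Simplify, simplify.}{Henry David Thoreau}
\end{epigraphs}

\section{Introduction}

How much does a refusal reveal? A great deal, answers \citet{rabin}, when the odds are known: a risk-averse expected utility maximizer who declines a small favorable bet at every wealth must also decline spectacularly favorable large ones. Very little, answers \citet{w24}, when the odds are subjective and unobserved. The only further bets that the decision-maker (DM) must then decline are those with a weakly larger loss and a weakly smaller ratio of gain to loss.

The hard part of Whitmeyer's theorem is to exhibit a DM who rejects one bet at \emph{every} wealth and yet, at some wealth, accepts a bet with a smaller loss, however meager its gain. His proof, the only one I know of, attaches exponential tails to a linear segment. It then computes an indifference belief in each of eight wealth regions and finds the limit of each as the tails grow more curved.

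I use instead a negative, piecewise linear utility satisfying \(u(w)=q\,u(w-\beta)\), where \(\beta\) is the first bet's loss and \(q\) is the probability that the DM assigns to losing. This identity gives rejection at all wealths in one line, and linearity gives acceptance of the other bet in a second. There are no wealth regions, indifference beliefs, or limits. As in the original, the set of wealths is arbitrary, sufficiency allows state-dependent utility, and necessity uses only state-independent utility.

The ingredients have precedents. Geometric decay of marginal utility across equally spaced wealths drives the argument of \citet{rabin}. That a shift in wealth merely rescales utility is the familiar property of constant absolute risk aversion \citep{pratt}. Placing a kink between the two bets' losses is the device of \citet[Proposition 4.1]{w24}, who uses it for short intervals of wealth; \citet{pw} and \citet{w25} also use single-kink utilities. The step taken here is to repeat that kink with period \(\beta\) and to match the rate of decay to the belief. For the easy direction I claim no novelty: it is the mixture argument of \citet[\S3.2]{pw} and \citet[Proposition 4.3]{w25}, written out in full.\footnote{The same mixture appears in an unfinished, commented-out passage in the source file of \citet{w24}.}

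\section{The Formal Environment}

The model and terminology are those of \citet{w24}. The state is \(0\) or \(1\), and an action is a vector \(a=(a_0,a_1)\) of monetary payoffs. A safe action is to be compared with two risky ones:
\[
s=(0,0),\qquad r=(-\beta,\alpha),\qquad \hat r=(-\hat\beta,\hat\alpha),\qquad\text{where }\alpha,\beta,\hat\alpha,\hat\beta>0.
\]
The DM assigns probability \(\mu\in[0,1]\) to state \(1\). In state \(\theta\) her utility for money is a strictly increasing, weakly concave function \(u_\theta\colon\mathbb R\to\mathbb R\). Her utility is \emph{state-independent} if \(u_0=u_1\), in which case I drop the subscript. At wealth \(w\) she values \(a\) at
\[
V_w(a)\coloneqq\mu\,u_1(w+a_1)+(1-\mu)\,u_0(w+a_0),
\]
and \(\succeq\) and \(\succ\) denote the resulting weak and strict preferences. Fix any nonempty \(W\subseteq\mathbb R\).

\begin{definition}
\emph{The safe option must remain optimal} if every DM \((\mu,u_0,u_1)\) who has \(s\succeq r\) throughout \(W\) also has \(s\succeq\hat r\) throughout \(W\).
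\end{definition}

\begin{definition}
\emph{The risky option becomes worse} if
\begin{equation}\label{worse}
\hat\beta\ge\beta\qquad\text{and}\qquad \hat\alpha/\hat\beta\le\alpha/\beta.
\end{equation}
\end{definition}

\begin{theorem}[\citealp{w24}]\label{main}
Condition \eqref{worse} holds if and only if the safe option must remain optimal. Moreover, if \eqref{worse} fails, then for each \(w_0\in W\) some DM with state-independent utility has \(s\succ r\) at every \(w\in\mathbb R\) and \(\hat r\succ s\) at \(w_0\).
\end{theorem}

Here is the idea when \(\hat\beta<\beta\). Consider a DM who expects to lose with probability \(q\) and has the exponential utility \(-q^{x/\beta}\). No prize can tempt her to risk \(\beta\), at any wealth. Now mark points on her utility's graph at horizontal spacing \(\beta\) and connect the dots. A shift by \(\beta\) carries each segment to the next, so she still refuses to risk \(\beta\). But a bet that loses only \(\hat\beta\), with its prize trimmed if necessary, fits inside a single segment. There she is risk neutral, so she takes that bet when \(q\) is small.

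\section{Proof of Theorem \ref{main}}\label{proof}

\noindent\((\Rightarrow)\) Assume \eqref{worse} and put \(\lambda\coloneqq\beta/\hat\beta\in(0,1]\), so that \(r\ge\lambda\hat r\) in both states. Since \(V_w\) is nondecreasing and concave,
\begin{equation}\label{mix}
V_w(r)\ \ge\ V_w(\lambda\hat r)\ \ge\ \lambda V_w(\hat r)+(1-\lambda)V_w(s).
\end{equation}
Hence, at every \(w\), \(V_w(s)\ge V_w(r)\) implies \(V_w(s)\ge V_w(\hat r)\).

\medskip

\noindent\((\Leftarrow)\) It suffices to prove the theorem's second sentence. Translating the utility, we may take \(w_0=0\).

If \(\alpha/\beta<\hat\alpha/\hat\beta\), let \(u(x)=x\) and choose \(\mu\) with \((1-\mu)/\mu\) strictly between these ratios. Then \(r\) has negative mean and \(\hat r\) has positive mean, as required.

If \(\hat\beta<\beta\), put \(\delta\coloneqq\min\{\hat\alpha,\beta-\hat\beta\}>0\) and choose \(q\in(0,1)\) with \((1-q)\delta>q\hat\beta\). Let \(\mu\coloneqq1-q\), and let \(u\) be the linear interpolation of the values
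\[
u(n\beta-\hat\beta)\coloneqq-q^{\,n},\qquad n\in\mathbb Z.
\]
Its successive slopes \(q^n(1-q)/\beta\) are positive and decreasing, so \(u\) is strictly increasing and concave. Also \(u<0\), and \(u(w)=q\,u(w-\beta)\) for all \(w\), because the two sides agree at the interpolation points and are affine between them. Therefore, at every \(w\in\mathbb R\),
\begin{equation}\label{reject}
V_w(r)=(1-q)\,u(w+\alpha)+q\,u(w-\beta)\ <\ q\,u(w-\beta)=u(w)=V_w(s).
\end{equation}
Finally, \(\hat\alpha\ge\delta\) and \(u\) is affine on \([-\hat\beta,\delta]\subseteq[-\hat\beta,\beta-\hat\beta]\), so
\begin{equation}\label{accept}
V_0(\hat r)\ \ge\ (1-q)\,u(\delta)+q\,u(-\hat\beta)=u\bigl((1-q)\delta-q\hat\beta\bigr)\ >\ u(0)=V_0(s).
\end{equation}
This proves the theorem.\hfill\(\blacksquare\)

\section{When There Are More Wealths or More States}

The two supplementary results in \citet{w24} follow from the same argument. His Proposition 4.1 builds a second utility function to obtain \(\hat r\succ s\succeq r\) on an interval of wealths. The utility above already does this, and it rejects \(r\) outside the interval too.

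\begin{proposition}
Suppose \eqref{worse} fails. Let \(I\) be a nondegenerate compact interval, of length \(\ell<\beta-\hat\beta\) if \(\hat\beta<\beta\) and of any length otherwise. Some DM with state-independent utility has \(s\succ r\) throughout \(\mathbb R\) and \(\hat r\succ s\) throughout \(I\).
\end{proposition}

\begin{proof}
If \(\alpha/\beta<\hat\alpha/\hat\beta\), use the risk-neutral DM of Section \ref{proof}. If \(\hat\beta<\beta\), translate \(I\) to \([0,\ell]\) and repeat the construction with \(\delta\coloneqq\min\{\hat\alpha,\beta-\hat\beta-\ell\}\). Inequality \eqref{reject} is unaffected. For each \(w\in I\), \(u\) is affine on \([w-\hat\beta,w+\delta]\), so, as in \eqref{accept},
\[
V_w(\hat r)\ \ge\ u\bigl(w+(1-q)\delta-q\hat\beta\bigr)\ >\ u(w).\qedhere
\]
\end{proof}

This also recovers Whitmeyer's observation that the counterexample in Theorem \ref{main} can be made differentiable. With \(I=[0,\ell]\), the function \(x\mapsto\int_0^\ell u(x+t)\,dt\) is continuously differentiable, strictly increasing, and concave. Integrating the proposition's inequalities shows that, with the same belief, it gives \(s\succ r\) everywhere and \(\hat r\succ s\) at \(0\).

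His Remark 2.4 concerns a compact state space \(\Theta\subset\mathbb R\). Let \(r\) and \(\hat r\) pay \(\alpha_\theta,\hat\alpha_\theta>0\) on a nonempty set \(\mathcal R\), pay \(-\beta_\theta,-\hat\beta_\theta<0\) on a nonempty set \(\mathcal S\), and pay \(0\) elsewhere. Admit all beliefs and strictly increasing concave utilities \((u_\theta)_{\theta\in\Theta}\) under which the three actions have finite expected utilities on \(W\).

\begin{remark}
In this setting, the safe option must remain optimal exactly when \(\hat\beta_{\theta'}\ge\beta_{\theta'}\) and \(\hat\alpha_\theta/\hat\beta_{\theta'}\le\alpha_\theta/\beta_{\theta'}\) for every pair \((\theta,\theta')\in\mathcal R\times\mathcal S\).
\end{remark}

Indeed, if some pair violates the condition, apply Theorem \ref{main} to beliefs supported on that pair. If none does, then \(\lambda\coloneqq\sup_{\theta'\in\mathcal S}\beta_{\theta'}/\hat\beta_{\theta'}\) lies in \((0,1]\) and is at most \(\alpha_\theta/\hat\alpha_\theta\) for every \(\theta\in\mathcal R\). Thus \(r\ge\lambda\hat r\) in every state, and so
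\[
u_\theta(w+r_\theta)\ \ge\ \lambda\,u_\theta(w+\hat r_\theta)+(1-\lambda)\,u_\theta(w)\qquad\text{for all }\theta\in\Theta.
\]
Take expectations and conclude as after \eqref{mix}.

\end{document}
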